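# The AWGN BC with MAC Feedback: The Price of Feedback When Both Links Carry Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal is connected to $K$ users by an Additive White Gaussian Noise Broadcast Channel (AWGN-BC) and, in the reverse direction, by an AWGN Multiple Access Channel (MAC). All noises are independent. Either link can serve as feedback for the other, and the resulting gain is unbounded as $K$ and the powers grow. We ask what this gain costs when the feedback displaces data. We show that interaction raises the total rate of the two links by at most 2 bits, for any number of users, powers and noise variances. For identical users, we find the region of achievable (downlink, uplink) sum rates to within 4 bits per direction, uniformly in all parameters. Until it saturates, a large power gain $\psi$ on either link costs a rate of order $\psi$ on the other. For the uplink gain we also find the asymptotically exact price, which is $\psi/2$ nats.

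## I. Introduction

Noiseless feedback enlarges the capacity region of the AWGN-BC with independent noises [2]. For $K$ identical users, the LQG code of Ardestanizadeh, Minero and Franceschetti [3] yields a power gain that tends to $K$ at high power. Kramer's code [4], [5] yields the same gain over the AWGN-MAC, where it is sum-rate optimal [6]; see [7] for large $K$. Gains from rate-limited and noisy feedback were studied in [8], [9]. Ben-Yishai and Shayevitz [1] let the feedback of a two-user BC travel over an AWGN-MAC, and showed by a modulo-lattice reduction that a gain survives.

The MAC in [1] does nothing but return feedback. In a wireless network, however, this MAC is the uplink, and it has data of its own. The downlink could equally be used as feedback for that data. How much rate must one link give up to help the other, and can both have a large gain at once?

The closest work is that of Cheng and Devroye [10, Theorem 10]. They studied this two-way network with two users, and showed that interaction adds at most half a bit per direction. With $K$ users, the corresponding cut-set bounds allow $\frac12\log_2K$ bits per direction, and do not couple the two directions. The cost of feedback has also been considered for interference channels [11], for channel state feedback [12], and for a switched MAC [13]. To our knowledge, the tradeoff for the $K$-user AWGN network has not been studied.

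For independent noises, we replace the cut-set bound of $\log_2K$ bits on the total gain by 2 bits, an improvement for all $K\ge5$. For identical users we determine the whole sum-rate tradeoff within a constant gap. The schemes are known feedback codes run over quantized outputs. The main work is an outer bound that charges the correlation among the uplink inputs to the downlink rate. It builds on the dependence balance idea of [14], [15], and on the use of reverse hypercontractivity in converses [17], [18].

## II. Preliminaries

Rates are in nats unless stated otherwise. We write $c(x)=\frac12\ln(1+x)$ and $x^+=\max\{x,0\}$. Boldface denotes vectors of length $N$, and $x^n=(x_1,\dots,x_n)$. The standard Gaussian c.d.f. is $\Phi$. For a function $f$ on a Euclidean space, $f^{[t]}(x)=\mathbb E f(x+\sqrt t Z)$, where $Z$ is standard Gaussian.

### A. Known Results

- *Variational inequality.* For laws $\mathsf P,\mathsf Q$ and a function $H>0$,
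$$\mathbb E_{\mathsf P}\ln H\le D(\mathsf P\|\mathsf Q)+\ln \mathbb E_{\mathsf Q}H. \tag{1}$$

- *Reverse hypercontractivity* (Borell [16], with exponents $0$ and $\tau$). For bounded $f:\mathbb R\to(0,\infty)$, $0<s<1$ and $\tau=1-s$,
$$\ln \mathbb E\,f(x+Z)^\tau\le\tau\,\mathbb E\ln f^{[\tau]}(x+\sqrt sZ). \tag{2}$$

- *Noiseless feedback codes* ([3, Theorem 2], [5, Theorem 1]). Consider $L\ge2$ users, independent unit-variance noises and total power $x$, split equally in the MAC case. With noiseless feedback, the sum rate $r_L(x)=c(x\phi)$ is achievable over both the BC and the MAC, where $\phi\in[1,L]$ solves
$$(1+x\phi)^{L-1}=\big(1+x\phi(1-\phi/L)\big)^L .$$

With $r=r_L(x)$, the last equation reads $\phi=L(1-e^{-2r/L})/(1-e^{-2r})$. Since $1-e^{-u}\ge u/(1+u)$ and $r\ge c(x)$,
$$\frac1\phi\le\frac1L+\frac1{\ln(1+x)}. \tag{3}$$

### B. Two Scalar Lemmas

The first lemma is known [21], [22], and we prove it only to fix the constant.

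**Lemma 1.** Let $Y$ have finite variance, let $A$ be side information, and let $q>0$. Using independent common randomness $\theta$, one can map $Y$ to an integer $k$ such that $(k,\theta)$ determines $\hat Y=Y+Z'$, where $Z'\sim\mathcal N(0,q)$ is independent of $(Y,A)$, and
$$H(k|\theta,A)\le h(\hat Y|A)-\tfrac12\ln(2\pi eq)+\kappa,\qquad\kappa=0.361 .$$

*Proof.* Let $\theta=(\beta,U)$, where $U$ is uniform on $[-\frac12,\frac12]$, $\beta=2\sqrt q\,\chi$, and $\chi$ is the norm of an independent standard Gaussian vector in $\mathbb R^3$. Let $k$ be the integer nearest to $Y/\beta+U$, and set $\hat Y=\beta(k-U)$.

Given $(\beta,Y,A)$, the error is uniform on $[-\beta/2,\beta/2]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$, so averaging over $\beta$ gives $\mathcal N(0,q)$.

Given $(\beta,A)$, the density of $\hat Y$ at $\beta(k-u)$ is $\Pr(k|\beta,u,A)/\beta$. Hence $H(k|\theta,A)=h(\hat Y|\beta,A)-\mathbb E\ln\beta$. Finally, $\frac12\ln(2\pi e)-\mathbb E\ln(2\chi)=0.3609\ldots$ ∎

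The second lemma uses the monotone transport computation of Talagrand [19]. See [20] for an earlier use of transport inequalities in network converses.

**Lemma 2.** Let $V=T+\sigma Z$, where $T$ has finite variance and $Z\sim\mathcal N(0,1)$ is independent of $T$. Let $F$ be the c.d.f. of $V$, and let $G=\Phi^{-1}(F(V))$. Then
$$\mathbb E[TG]\ge2\sigma\sinh I(T;V).$$

*Proof.* Put $g=\Phi^{-1}\circ F$, so that $g'=F'/\Phi'(g)$. We have $F(v)=\mathbb E\,\Phi((v-T)/\sigma)$, and $\Phi'\circ\Phi^{-1}$ is concave. Jensen's inequality therefore gives $\sigma F'\le\Phi'(g)$. Thus $\ell=-\ln(\sigma g'(V))$ is nonnegative, and
$$\mathbb E\ell=h(V)-\tfrac12\ln(2\pi e\sigma^2)=I(T;V).$$
Gaussian integration by parts, in $G$ and in $Z$ respectively, gives $\mathbb E[VG]=\mathbb E[1/g'(V)]$ and $\mathbb E[\sigma ZG]=\sigma^2\mathbb Eg'(V)$. Subtracting, $\mathbb E[TG]=2\sigma\,\mathbb E\sinh\ell$. The claim follows since $\sinh$ is convex on $[0,\infty)$. ∎

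## III. Setup

Terminal A communicates with Terminals $\mathrm B_1,\dots,\mathrm B_K$, the *users*. The downlink and the uplink are
$$Y_{i,n}=X_n+Z_{i,n},\qquad \tilde Y_n=\sum_{i=1}^K\tilde X_{i,n}+\tilde Z_n .$$
All noise samples are independent zero-mean Gaussians. We normalize so that $\tilde Z_n$ has variance 1, and the variances $\sigma_i^2$ of $Z_{i,n}$ satisfy $\min_i\sigma_i^2=1$.

Terminal A holds $W=(W_1,\dots,W_K)$, and user $i$ holds $\tilde W_i$. These messages are independent and uniform, with rates $R_i$ and $\tilde R_i$. For $n=1,\dots,N$,
$$X_n=\varphi_n(W,\tilde Y^{n-1}),\qquad\tilde X_{i,n}=\tilde\varphi_{i,n}(\tilde W_i,Y_i^n).$$
User $i$ decodes $W_i$ from $(\tilde W_i,\mathbf Y_i)$, and Terminal A decodes $\tilde W=(\tilde W_1,\dots,\tilde W_K)$ from $(W,\tilde{\mathbf Y})$. Common randomness is allowed, as in [1]. The power constraints are $\mathbb E\|\mathbf X\|^2\le NP$ and $\mathbb E\|\tilde{\mathbf X}_i\|^2\le N\tilde P_i$. We write
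$$S=\sum_i\tilde P_i>0,\qquad C=c(P),\qquad\tilde C=c(S).$$

Let $\mathcal C$ be the closure of the set of pairs $(R,\tilde R)=(\sum_iR_i,\sum_i\tilde R_i)$ attainable with vanishing probability $p_e$ of any decoding error. Without interaction, the attainable pairs form the rectangle $[0,C]\times[0,\tilde C]$. The setup is *symmetric* if $\sigma_i^2=1$ and $\tilde P_i=S/K$ for all $i$. The model of [1], with independent noises, corresponds to $K=2$ and $\tilde R=0$.

## IV. Coding Schemes

In this section the setup is symmetric. Both schemes run $J$ copies of an $L$-user noiseless feedback code of length $N_0$, where $2\le L\le K$ and $J$ is a multiple of $K$. Copy $j$ involves users $j+1,\dots,j+L$ modulo $K$, so all users are equally loaded. In round $n$, the $n$th symbols of all copies are sent. The outputs are quantized by Lemma 1 with fresh dithers. The indices are then compressed and returned over the other link with an ordinary channel code.

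Three routine matters are common to both schemes.

- *Delay.* A run has $2N_0$ successive phases, and uses each link $JN_0$ times in total. Divide time into slots of $JN_0$ channel uses, start a new run in every slot, and advance each run by one phase per slot. The overhead vanishes as the number of runs grows.
- *Errors.* For fixed $N_0$, the indices are recovered with probability tending to one as $J\to\infty$. The messages of the copies are the symbols of random outer codebooks, so they are i.i.d. uniform. If the inner code has error probability $p$ and sum rate $r$, Fano's inequality shows that the outer codes can reliably deliver any rate below $(1-p)r-L\ln2/N_0$. We then let $N_0\to\infty$.
- *Power.* We back off slightly in power, and silence any terminal that would exceed its energy budget. By the law of large numbers this happens with vanishing probability.

### A. Spending the Uplink on the Downlink

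- Each active user quantizes its output with $q=1$, and treats $\hat Y_{i,n}$ as its channel output. This creates a BC with independent noises of variance 2.
- Terminal A knows $X_n$. Given this and the dithers, an index has entropy at most $\frac12\ln2+\kappa<0.71$. With Slepian–Wolf coding, the feedback therefore takes a total rate of $0.71L$, shared equally by the $K$ users. The rest of the uplink carries data.
- Terminal A now has noiseless feedback of the quantized outputs, and runs the code of [3].

Hence, whenever the second coordinate is positive,
$$\big(r_L(P/2),\ \tilde C-0.71L\big)\in\mathcal C. \tag{4}$$

### B. Spending the Downlink on the Uplink

Fix $0<x\le S$ and $\varepsilon>0$, and define $S_0$ by $(1+S_0)(1+x)=1+S$.

- All users send i.i.d. Gaussian codewords of total power $S_0$. On top of these they run Kramer's code, with total power $S-S_0=x(1+S_0)$.
- Terminal A quantizes $\tilde Y_n$ with $q=\varepsilon(1+S_0)$. The top layer sees a MAC with noiseless feedback and signal-to-noise ratio $x/(1+\varepsilon)$.
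- The average power of the quantized output is at most $(1+S_0)(Lx+1+\varepsilon)$. The indices thus take rate at most $c((1+Lx)/\varepsilon)+\kappa$. They are broadcast as a common message, and the rest of the downlink carries data.
- Terminal A decodes the top layer. Knowing its messages and the indices, it subtracts that layer, and decodes the bottom layer at rate $c(S_0)=\tilde C-c(x)$.

Hence, whenever the first coordinate is positive,
$$\Big(C-c\big(\tfrac{1+Lx}{\varepsilon}\big)-\kappa,\ \ \tilde C-c(x)+r_L\big(\tfrac x{1+\varepsilon}\big)\Big)\in\mathcal C. \tag{5}$$

## V. An Outer Bound

The idea is easiest to see if the downlink is a noiseless common pipe of rate $C$. The dependence that such a pipe creates among the users is at most $C$ minus the rate of the data it delivers, and coherent transmission requires dependence. A real-valued input has no finite entropy to count, and the following lemma takes the place of this count. Its constants do not depend on $K$.

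### A. Steering Many Outputs with One Input

Fix $0<s<1$ and $\tau=1-s$. Define
$$\delta(x)=D\big(\mathcal N(x,s)\,\|\,\mathcal N(0,1+s)\big)=c(1/s)+\frac{x^2-1}{2(1+s)},\qquad\delta(\mathbf x)=\sum_n\delta(x_n).$$

**Lemma 3.** Let $\mathbf X,\mathbf Z_1,\dots,\mathbf Z_K$ be random vectors. Suppose that for each $n$, the vector $(Z_{i,n})_{i\le K}$ is standard Gaussian and independent of $\mathcal F_n=\sigma(X^n,Z_1^{n-1},\dots,Z_K^{n-1})$. Let $f_i,g_i:\mathbb R^N\to(0,\infty)$ be bounded and measurable, let $\mathbf y_0\in\mathbb R^N$, and let $\mathbf U\sim\mathcal N(\mathbf y_0,(1+s)I)$. Then
$$\mathbb E\left[e^{-\delta(\mathbf X-\mathbf y_0)}\prod_i\left(\frac{f_i(\mathbf X+\mathbf Z_i)}{g_i^{[1]}(\mathbf X)}\right)^{\tau}\right]\le\mathbb E\prod_i\left(\frac{f_i^{[\tau]}(\mathbf U)}{g_i^{[\tau]}(\mathbf U)}\right)^{\tau}.$$

*Proof.* For $0\le n\le N$ and $u\in\mathbb R^{N-n}$, define
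$$f_{i,n}(u)=\mathbb E'f_i(X^n+Z_i^n,\ u+\sqrt\tau Z'),\qquad g_{i,n}(u)=\mathbb E'g_i(X^n+Z'',\ u+\sqrt\tau Z'),$$
where $\mathbb E'$ averages only over fresh standard Gaussian vectors $Z',Z''$. Let
$$H_n(u)=\prod_i\big(f_{i,n}(u)/g_{i,n}(u)\big)^\tau,$$
and let $\Psi_n$ be the integral of $H_n$ against the law of $(U_{n+1},\dots,U_N)$. The claim is that $\mathbb E[e^{-\delta(\mathbf X-\mathbf y_0)}\Psi_N]\le\Psi_0$.

Condition on $\mathcal F_n$, fix $u\in\mathbb R^{N-n}$, and let $V\sim\mathcal N(X_n,s)$. By (2), applied in the $n$th coordinate,
$$\ln\mathbb E[f_{i,n}(u)^\tau|\mathcal F_n]\le\tau\,\mathbb E_V\ln f_{i,n-1}(V,u).$$
Since $s+\tau=1$, we have $g_{i,n}(u)=\mathbb E_V\,g_{i,n-1}(V,u)$, which is $\mathcal F_n$-measurable. By Jensen's inequality,
$$\ln g_{i,n}(u)\ge\mathbb E_V\ln g_{i,n-1}(V,u).$$
These logarithms are integrable in $V$, being bounded above by a constant and below by a quadratic. The noises $Z_{i,n}$ are independent across $i$, so the conditional expectation of $H_n(u)$ factorizes. Using (1) in the second step,
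$$\mathbb E[H_n(u)|\mathcal F_n]\le\exp\mathbb E_V\ln H_{n-1}(V,u)\le e^{\delta(X_n-y_{0,n})}\,\mathbb E_{U_n}H_{n-1}(U_n,u).$$
Integrating over $u$ gives $\mathbb E[e^{-\delta(X_n-y_{0,n})}\Psi_n|\mathcal F_n]\le\Psi_{n-1}$. Iterating from $n=N$ down to $1$ proves the claim. ∎

### B. Coupling the Two Links

Write $a=R-C$ and $b=\tilde R-\tilde C$ for the gains of the two links, and define
$$\Gamma(\psi)=\max\Big\{0,\ \frac{\psi-1}2,\ \frac{2(\psi-1)}{\psi+1}\Big\}.$$

**Lemma 4.** For every $(R,\tilde R)\in\mathcal C$ there is a $\psi\in[\frac1{1+S},K]$ such that
$$b\le\tfrac12\ln\psi,\qquad\Gamma(\psi)\le\tilde C+\tfrac12\ln\psi, \tag{6}$$
and, for all $d>0$,
$$a+\Gamma(\psi)-c(\psi)\le\frac{d+1}{2d}\ln(d+2)+\frac1d\min\Big\{\tfrac12\ln\psi-b,\ C+c(\psi)\Big\}. \tag{7}$$

Here $\psi$ plays the role of the uplink power gain, and $\Gamma(\psi)$ is its price.

*Proof.* We may assume that all $\sigma_i=1$, since users can add noise to their own outputs. Fix a code. All laws and information quantities are conditioned on the common randomness, which we omit from the notation and average over. Write
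$$M_i=(W_i,\tilde W_i),\quad M=(M_1,\dots,M_K),\quad\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_K),\quad T_n=\sum_i\tilde X_{i,n}.$$
Let $A_n=(W,\tilde Y^n)$ be the knowledge of Terminal A. Note that $A_{n-1}$ determines $X^n$.

*Step 1: An observer.* Let $Z_{0,n}$ and $\tilde Z_{0,n}$ be fresh standard Gaussians, and set
$$Y_{0,n}=X_n+Z_{0,n},\qquad V_n=\tilde Y_n+\sqrt{1+S}\,\tilde Z_{0,n},\qquad G_n=\Phi^{-1}\big(F_{V_n|A_{n-1}}(V_n)\big).$$
The observation $\Omega=(\mathbf Y_0,\mathbf G)$ is generated from $A_N$ and fresh noise, and does not affect the code. Each $G_n$ is standard Gaussian and independent of $(A_{n-1},G^{n-1})$. Define $\psi$ by
$$\frac1N\sum_nh(V_n|A_{n-1})=\tfrac12\ln\big(2\pi e(1+S)(1+\psi)\big).$$
The variable $V_n$ is $T_n$ plus independent Gaussian noise of variance $2+S$, and $\mathbb E\|\mathbf T\|^2\le NKS$. Hence $\psi\in[\frac1{1+S},K]$.

Given $A_N$, the variables $\mathbf Y_0,G_1,\dots,G_N$ are independent. Moreover, $I(A_N;G_n)=I(\tilde Y_n;V_n|A_{n-1})$. Therefore
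$$I(A_N;\Omega)\le I(\mathbf X;\mathbf Y_0)+\sum_nI(\tilde Y_n;V_n|A_{n-1})\le N\big(C+c(\psi)\big). \tag{8}$$

The conditional entropy power inequality gives
$$e^{2h(V_n|A_{n-1})}\ge e^{2h(\tilde Y_n|A_{n-1})}+2\pi e(1+S).$$
Take logarithms and average over $n$, using the convexity of $t\mapsto\ln(e^t+\text{const})$. Since $(M,\mathbf Z,\tilde Y^{n-1})$ determines $T_n$, this yields
$$I(\tilde W,\mathbf Z;\tilde{\mathbf Y}|W)=\sum_nh(\tilde Y_n|A_{n-1})-\tfrac N2\ln(2\pi e)\le N\big(\tilde C+\tfrac12\ln\psi\big). \tag{9}$$
Subtracting $I(\tilde W;\tilde{\mathbf Y}|W)$ and using Fano's inequality,
$$0\le I(\mathbf Z;\tilde{\mathbf Y}|M)\le N\big(\tfrac12\ln\psi-b\big)+o(N). \tag{10}$$
This gives the first part of (6).

*Step 2: A power gain forces correlation with $\mathbf G$.* Let $\rho=\frac1N\mathbb E\langle\mathbf T,\mathbf G\rangle$. Apply Lemma 2 given $A_{n-1}$, with $\sigma^2=2+S$, and average by convexity. We get
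$$\rho\ge\frac{\psi(1+S)-1}{\sqrt{(1+S)(1+\psi)}}\ge0 .$$
With $\eta=S/(1+S)$, it follows that
$$\frac{\rho^2}{2S}\ge\frac{(\psi-1+\eta)^2}{2\eta(1+\psi)}\ge\Gamma(\psi).$$
The last step holds because $(t+\eta)^2/\eta\ge\max\{0,\,t^2+2t,\,4t\}$ for all real $t$ and $0<\eta\le1$.

Set $\lambda=\rho/S$ and $\mathcal E(\boldsymbol\xi)=\exp(\lambda\langle\boldsymbol\xi,\mathbf G\rangle-\lambda^2\|\boldsymbol\xi\|^2/2)$. By the power constraints,
$$\sum_i\mathbb E\ln\mathcal E(\tilde{\mathbf X}_i)\ge N\big(\lambda\rho-\lambda^2S/2\big)\ge N\Gamma(\psi). \tag{11}$$

Now let $(\tilde W_i',\mathbf Z_i')$ be a fresh copy of $(\tilde W_i,\mathbf Z_i)$. Define $\tilde{\mathbf X}_i'=\tilde\varphi_i(\tilde W_i',\mathbf X+\mathbf Z_i')$, the input of a copy of user $i$ that listens but is never heard. Its first $n$ symbols are determined by $A_{n-1}$ and the fresh copy. Integrating out $G_N,\dots,G_1$ in turn therefore gives
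$$\mathbb E\,\mathcal E(\tilde{\mathbf X}_i')=1. \tag{12}$$
By (1) and (12),
$$\mathbb E\ln\mathcal E(\tilde{\mathbf X}_i)\le I(\tilde W_i,\mathbf Z_i;A_N,\mathbf G)=I(\tilde W_i,\mathbf Z_i;\tilde{\mathbf Y}|W).$$
The pairs $(\tilde W_i,\mathbf Z_i)$ are independent, so these informations sum to at most the left side of (9). With (11), this gives the second part of (6).

*Step 3: One test function for decoding and correlation.* Let $\hat w_i$ be the decoder of user $i$. For a given $\mathbf G$, define the positive bounded functions
$$f_i(\mathbf y;w_i,\tilde w_i)=\tfrac12\Big(1+e^{NR_i}\,\mathbb 1\{\hat w_i(\tilde w_i,\mathbf y)=w_i\}\Big)\,\mathcal E\big(\tilde\varphi_i(\tilde w_i,\mathbf y)\big),$$
$$g_i(\mathbf y)=\sum_{m_i}p(m_i)f_i(\mathbf y;m_i).$$
The factor multiplying $\mathcal E$ averages to one over $w_i$. Hence $g_i^{[1]}(\mathbf X)=\mathbb E[\mathcal E(\tilde{\mathbf X}_i')|\mathbf X,\mathbf G]$, and $\mathbb E\ln g_i^{[1]}(\mathbf X)\le0$ by (12) and Jensen's inequality. Using (11),
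$$\Theta:=\sum_i\mathbb E\ln\frac{f_i(\mathbf Y_i;M_i)}{g_i^{[1]}(\mathbf X)}\ge(1-p_e)NR-K\ln2+N\Gamma(\psi). \tag{13}$$

*Step 4: An upper bound on $\Theta$.* Consider the following function of $(M,\tilde{\mathbf Y},\mathbf Z,\Omega)$:
$$H=e^{-\delta(\mathbf X-\mathbf Y_0)}\left(\frac{p(M)}{p(M|\Omega)}\prod_i\frac{f_i(\mathbf X+\mathbf Z_i;M_i)}{g_i^{[1]}(\mathbf X)}\right)^{\tau}.$$
We compare the true law $\mathsf P$ of these variables with two others.

- Under $\mathsf Q_1$, the code runs as usual, but $\Omega$ is drawn separately from its conditional law given $M$. Then $D_1:=D(\mathsf P\|\mathsf Q_1)=I(\tilde{\mathbf Y};\Omega|M)$.
- Under $\mathsf Q_2$, the triple $(M,\tilde{\mathbf Y},\Omega)$ has its true law, but $\mathbf Z$ is drawn independently of it. Then $D_2:=D(\mathsf P\|\mathsf Q_2)=I(\mathbf Z;\tilde{\mathbf Y}|M)$.

Under both laws, $(M,\Omega)$ has its true distribution, and given $(M,\Omega)$ the pair $(\mathbf X,\mathbf Z)$ satisfies the hypothesis of Lemma 3. Apply the lemma with $\mathbf y_0=\mathbf Y_0$. The law of $\mathbf U$ then depends on $\Omega$ only. By the concavity of $t\mapsto t^\tau$, for $j=1,2$,
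$$\mathbb E_{\mathsf Q_j}H\le\left(\mathbb E_{\Omega,\mathbf U}\sum_mp(m)\prod_i\frac{f_i^{[\tau]}(\mathbf U;m_i)}{g_i^{[\tau]}(\mathbf U)}\right)^{\tau}=1,$$
where the equality holds because $p(m)=\prod_ip(m_i)$.

Under $\mathsf P$ we have $\mathbb E\,\delta(\mathbf X-\mathbf Y_0)=Nc(1/s)$. Hence (1) gives
$$\tau\big(\Theta-I(M;\Omega)\big)\le Nc(1/s)+\min\{D_1,D_2\}.$$
Take $s=1/(d+1)$, so that $1/\tau=1+1/d$. Since $I(M;\Omega)+D_1=I(A_N;\Omega)$, we obtain
$$\Theta\le I(A_N;\Omega)+N\,\frac{d+1}{2d}\ln(d+2)+\frac1d\min\{I(A_N;\Omega),\,D_2\}.$$
Substituting (8), (10) and (13) gives (7) up to $o(1)$ terms. Finally, let $N\to\infty$ along a subsequence on which $\psi$ converges. The same compactness argument extends the bounds to the closure $\mathcal C$. ∎

## VI. Main Results

We first bound the total gain. Symmetry is not needed here.

**Theorem 1.** For independent noises, and for any $K$, powers and noise variances, every $(R,\tilde R)\in\mathcal C$ satisfies
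$$R+\tilde R\le C+\tilde C+2\ln2 .$$
That is, interaction adds at most 2 bits to the total rate.

*Proof.* Take $d=2$ in (7). Since $\frac12\ln\psi-b\ge0$, we may raise its coefficient from $\frac12$ to 1. This gives
$$a+b\le\tfrac32\ln2+\tfrac12\ln\big(\psi(1+\psi)\big)-\Gamma(\psi).$$
It remains to show that $u(\psi)=2\Gamma(\psi)-\ln(\psi(1+\psi)/2)$ is nonnegative. This is clear for $\psi\le1$.

On $[1,3]$ we have $2\Gamma=4(\psi-1)/(\psi+1)$, and $u'$ has the sign of $-2\psi^2+5\psi-1$. So $u$ first rises and then falls, and its end values are $u(1)=0$ and $u(3)=2-\ln6>0$. For $\psi\ge3$ we have $2\Gamma=\psi-1$, and $u$ is increasing. ∎

To describe the whole tradeoff, let $\mathcal R$ be the set of nonnegative pairs satisfying
$$R\le C+\tfrac12\ln\min\big\{K,\ 1+C,\ 1+(\tilde C-\tilde R)^+\big\}, \tag{14}$$
$$\tilde R\le\tilde C+\tfrac12\ln\min\big\{K,\ 1+\tilde C,\ 1+(C-R)^+\big\}. \tag{15}$$
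In words, the power gain of a link is limited by the number of users, by its own capacity, and by the rate that the other link gives up. We write $(R,\tilde R)\ominus t=((R-t)^+,(\tilde R-t)^+)$.

**Theorem 2.** In the symmetric setup with independent noises, for all $K$, $P$ and $S$:

(a) if $(R,\tilde R)\in\mathcal C$, then $(R,\tilde R)\ominus1.75\in\mathcal R$;

(b) if $(R,\tilde R)\in\mathcal R$, then $(R,\tilde R)\ominus1\in\mathcal C$.

Thus $\mathcal C$ is determined within $2.75$ nats, which is less than 4 bits, per direction.

*Proof of (a).* Lowering the rates does not decrease the right sides of (14) and (15). It therefore suffices to prove both inequalities with $1.75$ added on the right.

We start with the downlink. The cut-set bound $R\le c(KP)$ gives $a\le\frac12\ln K$. Next, let $\Delta=\min\{C,(-b)^+\}$. The minimum in (7) is at most $\Delta+c(\psi)$. Choosing $d=2+2\Delta$,
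$$a\le\Big[\tfrac32c(\psi)-\Gamma(\psi)\Big]+\tfrac12\ln(4+2\Delta)+\frac12+\frac{\ln(d+2)-2}{2d}.$$
Since $\Gamma(\psi)\ge(\psi-1)^+/2$, the bracket is at most $\frac34\ln2$. The tangent to the logarithm at 16 shows that $\ln(d+2)-2\le d/16$. Hence
$$a\le\tfrac12\ln(1+\Delta)+\tfrac74\ln2+\tfrac{17}{32}<\tfrac12\ln(1+\Delta)+1.75 .$$

For the uplink we may assume $b>0$. Then (7) with $d=2$ and $\Gamma(\psi)\ge(\psi-1)/2$ gives
$$\psi\le2(C-R)+1+3\ln2+\tfrac32\ln(1+\psi). \tag{16}$$
Using $\ln(1+\psi)\le\ln3+(\psi-2)/3$, we get $\psi\le4(C-R)+8$. The second part of (6), with $\ln\psi\le\psi/2$, gives $\psi\le4\tilde C+2$. Also $\psi\le K$. So $\psi$ is at most 8 times the minimum in (15). The claim follows from $b\le\frac12\ln\psi$ and $\frac12\ln8<1.75$.

*Proof of (b).* If $R\le C+1$ and $\tilde R\le\tilde C+1$, no interaction is needed. For the other cases, observe that if $m>e^2$, $L=\lfloor m\rfloor$ and $\ln(1+x)\ge m$, then
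$$r_L(x/2)\ge c(x)+\tfrac12\ln m-1. \tag{17}$$
Indeed, (3) at power $x/2$ gives $\phi\ge(m-1)/2$, and $x(m-1)/4\ge e^{-2}m(1+x)$.

Suppose that $R>C+1$, and let $m$ be the minimum in (14). Then $m>e^2$, and $\ln(1+P)\ge2(m-1)\ge m$. Use (4) with $L=\lfloor m\rfloor$. By (17) the downlink rate is at least $R-1$. The uplink gives up $0.71L<m-1\le\tilde C-\tilde R$.

Suppose that $\tilde R>\tilde C+1$, and let $m>e^2$ be the minimum in (15). Use (5) with $L=\lfloor m\rfloor$, $\varepsilon=1$ and $x=e^m-1$. Here $x\le S$, because $2\tilde C\ge2(m-1)\ge m$. By (17) the uplink rate is at least $\tilde R-1$. The downlink gives up
$$\tfrac12\ln(2+Lx)+\kappa\le\tfrac m2+\tfrac12\ln m+\kappa<m-1\le C-R. \qquad ∎$$

**Corollary 1.** In the symmetric setup with independent noises, suppose the MAC carries only feedback. The sum capacity of the BC then lies between $F-1$ and $F+1.75$, where
$$F=C+\tfrac12\ln\min\{K,\,1+C,\,1+\tilde C\}.$$

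*Proof.* Set $\tilde R=0$ in Theorem 2. ∎

**Note 1.** The lower bound in Corollary 1 uses the MAC only as a set of separate bit pipes. In this setup, adding the feedback signals over the air, as in [1], can therefore improve on separate digital feedback by less than 4 bits, however many users there are.

For a large uplink gain, our inner and outer bounds meet.

**Theorem 3.** Consider a sequence of symmetric setups with independent noises, and numbers $\Delta\le\min\{C,\tilde C\}$ such that $\Delta\to\infty$ and $\Delta/K\to0$. Then
$$\max\{\tilde R:(C-\Delta,\tilde R)\in\mathcal C\}=\tilde C+\tfrac12\ln(2\Delta)+o(1).$$

*Proof.* If $b>0$, then (16) gives $\psi\le2\Delta+O(\ln\Delta)$. The upper bound follows from (6).

For the lower bound, use (5) with $L=\min\{K,\lfloor\Delta^2\rfloor\}$, $\varepsilon=1/\Delta$, and $x$ defined by $c(x)=\Delta-2\ln\Delta$. For large $\Delta$, the downlink gives up at most
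$$c(x)+\tfrac12\ln(L\Delta)+\kappa\le\Delta-\tfrac12\ln\Delta+\kappa<\Delta .$$
By (3), the gain $\phi$ at power $x/(1+\varepsilon)$ is at least $2\Delta(1-o(1))$. Since $x\to\infty$, we get $r_L(x/(1+\varepsilon))-c(x)\ge\frac12\ln(2\Delta)-o(1)$. ∎

**Note 2.** We do not determine the best constant in Theorem 1. For $K\le4$, the cut-set bound is at least as good. Lemma 3 relies on the independence of the downlink noises, and we make no claim for correlated noises, where noiseless feedback can even increase the pre-log [23].

## VII. Example – A Thousand Users

Consider the symmetric setup with $K=1000$ and $P=S=10^4$, so that $C=\tilde C\approx6.64$ bits. If both links had free noiseless feedback, the codes of Section II would give $\phi\approx11.6$. This is a gain of about $1.77$ bits per link, or $3.5$ bits in total. The cut-set bounds allow a total gain of almost 10 bits. By Theorem 1, at most 2 bits remain once the feedback has to use the links themselves.

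Lemma 4 says more about particular operating points. Suppose the uplink gains $1.7$ bits, slightly less than it would with free feedback. Then $\psi\ge e^{2b}\approx10.56$, and (7) with $d=2$ gives
$$C-R\ge\frac{\psi-1}2-c(\psi)-\tfrac32\ln2-\tfrac12\big(\tfrac12\ln\psi-b\big).$$
The right side increases with $\psi$ in this range, and exceeds $2.5$ nats, or $3.6$ bits, at $\psi=e^{2b}$. Any scheme with this uplink gain must therefore give up more than half of the downlink.
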